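# The price of removing duplication from a quantum neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

A duplication-free quantum neural network (DQNN) replaces a joint measurement on several copies of the input by classical sigmoids of single-copy expectation values. Its universality does not tell us what this replacement costs. We determine the worst-case cost for bounded observables on any fixed number $M\ge2$ of copies. The data are unit vectors of $\mathbb R^d$ in the padded amplitude encoding, the circuits are unrestricted, and the uniform error $\epsilon$ lies between $d^{-(M-1)/2}$ and a small constant. Up to logarithmic factors, $d^{M-1}/\epsilon^2$ exact expectation values are necessary and sufficient. The lower bound allows arbitrary continuous activations and unbounded weights. For Pauli readout and polynomially bounded weights, $R$ circuits on $q\ge\log_2d+O(1)$ qubits suffice exactly when $R4^q$ reaches $d^{M+1}/\epsilon^2$, again up to logarithmic factors. With such weights, a one-circuit DQNN asymptotically saves a fraction $(M-1)/(2M)$ of the qubits at constant error, and none at error $d^{-(M-1)/2}$.

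## 1 Introduction

An expectation value is linear in the state, so a quantum neural network (QNN) needs a separate source of nonlinearity. Quantum circuit learning [1] and the circuit-centric quantum classifier (CCQ) [2] obtain it from several copies of the encoded data, which multiplies the size of the register. Hou, Zhou, Li, Jin and Wang [3] proposed to keep one copy and pass several expectation values through classical sigmoids. They gave a universality theorem for this DQNN. Treating the number of observables as a hyperparameter, they assigned it complexity $\mathrm{poly}(\log d)$ for approximating polynomials in $d$ variables. Their later paper [4] allows several circuits and keeps the number of observables as an undetermined factor. The comparison with CCQ depends on this factor.

Earlier work does not determine it. The need for redundant inputs has been studied for models with linear readout [5, 6], and other resource bounds are known for re-uploading circuits [7]. Maiorov [8] and Geuchen et al. [9] found sharp rates for ridge functions with arbitrary activations, but these concern Sobolev classes in fixed dimension and neurons with linear arguments. The closest upper bound we know is greedy tensor approximation [10, 11]. Applied to a bounded $M$-copy observable, it gives $O(d^M/\epsilon^2)$ expectation values with the activation $t^M$.

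In this work, we show that the worst-case number for uniform approximation is $d^{M-1}/\epsilon^2$, up to logarithmic factors, for each fixed $M\ge 2$ and small $\epsilon\ge d^{-(M-1)/2}$. Our construction uses sigmoids and gains a factor $d$ over the greedy bound. Our lower bound shows that no choice of circuits, ancillas, continuous activations or weights gains more than a further polylogarithmic factor. We then determine the trade-off between circuits and qubits for Pauli readout, polynomially bounded weights and unit-norm classical data. In that setting, the one-circuit architecture of [3] needs about $\frac{M+1}{2}\log_2d+\log_2(1/\epsilon)$ qubits.

## 2 DQNN and its multi-copy target

As in the complexity comparison of [4], the data lie on the unit sphere $\mathbb S\subset\mathbb R^d$. Let $n=\lceil\log_2(d+1)\rceil$ and $D=2^n\le2d$. On $\mathbb S$, the padded amplitude encoding of [3] is
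$$
|\bar x\rangle=\tfrac1{\sqrt5}(2x_1,\dots,2x_d,1,0,\dots,0)^T\in\mathbb C^D .
$$
A function of states is regarded as a function of $x$ through $\rho=|\bar x\rangle\langle\bar x|$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb S$, and $\mu$ for the uniform probability measure on $\mathbb S$.

An *$M$-copy target* is a function
$$
f_A(\rho)=\mathrm{Tr}(A\rho^{\otimes M}),\qquad A=A^\dagger,\quad \|A\|\le1 .
$$
It is a polynomial of degree at most $2M$ in $x$.

A *DQNN with $R$ circuits on $q$ qubits* appends $q-n$ ancillas in $|0\rangle$ to the input, applies one of the unitaries $U_1,\dots,U_R$, and measures a Pauli string. Its output is
$$
Q(\rho)=\sum_{i=1}^N\alpha_i\,\sigma\big(a_i(\langle P_i\rangle_{t_i}-c_i)\big),\qquad \sigma(s)=\frac1{1+e^{-s}}, \tag{1}
$$
where $a_i>2$, $c_i\in[0,1]$, and $\langle P\rangle_t$ is the exact expectation value of $P$ after $U_t$. The pairs $(t_i,P_i)$ are distinct, so $N\le R4^q$. We call $N$ the number of observables, and $|\alpha_i|,a_i$ the weights. The unitaries are arbitrary. The architecture of [3] has $R=1$.

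Each expectation value in (1) equals $\mathrm{Tr}(B_i\rho)$ for a Hermitian $D\times D$ matrix $B_i$. Every DQNN is therefore a *generalized network*
$$
Q(\rho)=\sum_{i=1}^N g_i(\mathrm{Tr}\,B_i\rho),\qquad g_i:\mathbb R\to\mathbb R\ \text{continuous}. \tag{2}
$$

Conversely, let $B$ be Hermitian with $\|B\|\le1$. The isometry $|0\rangle\otimes\sqrt{(I+B)/2}+|1\rangle\otimes\sqrt{(I-B)/2}$, followed by $Z$ on the new qubit, measures $B$. Hence a CCQ with an unrestricted circuit computes $f_A$ using $Mn+1$ qubits and one observable. Applying the same isometry to $(B-cI)/a$ with $a$ large, we also see that $\sigma(\mathrm{Tr}\,B\rho-c)$ is an admissible neuron on $n+1$ qubits for every Hermitian $B$ and real $c$.

Throughout, $M\ge2$ is fixed, $d$ is sufficiently large in terms of $M$, and
$$
d^{-(M-1)/2}\le\epsilon\le\epsilon_0, \tag{3}
$$
where $\epsilon_0>0$ depends only on $M$. The letter $C$ denotes positive constants depending only on $M$, which may change from line to line. We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $X\le(\log d)^CY$.

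## 3 Number of observables of DQNN

**Theorem 1.** *Assume (3).*

*(a) For every $M$-copy target $f_A$ there is a DQNN with $N\lesssim d^{M-1}/\epsilon^2$ observables, each with its own circuit on $n+1$ qubits, such that $|Q(\rho)-f_A(\rho)|\le\epsilon$ for all density matrices $\rho$.*

*(b) There is an $M$-copy target $f_A$ such that every generalized network with $\|Q-f_A\|_\infty\le\epsilon$ has*
$$
N\ge\frac{d^{M-1}}{C\epsilon^2\log d}.
$$

The lower bound uses two lemmas. The first provides many targets that polynomial test functions can tell apart.

**Lemma 1.** *There are an integer $J$ with $d^{M+1}/(C\epsilon^2)\le J\le d^{2M}$ and a set $\mathcal T$ with $e^{J/64}\le|\mathcal T|\le2^J$ for which the following holds. Each $T\in\mathcal T$ has an $M$-copy target $f_T$ and a polynomial $p_T$ of degree at most $d$, and the functionals $\ell_T(\varphi)=\int p_T\varphi\,d\mu$ satisfy*
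$$
\ell_T(f_T)=1,\qquad |\ell_T(f_{T'})|\le\tfrac14\quad(T'\ne T),\qquad |\ell_T(\varphi)|\le\frac{\|\varphi\|_\infty}{16\epsilon}.
$$

The second shows that such tests see only $O(d^2)$ parameters of a neuron, whatever its activation.

**Lemma 2.** *There is an integer $w\le Cd^2$, and for each polynomial $p$ on $\mathbb R^d$ of degree at most $d$ there is a polynomial $\Phi_p$ on $\mathbb R^w$ of degree at most $3d+1$, with the following property. Let $g$ be continuous, and let $h$ be a quadratic polynomial whose Hessian has distinct eigenvalues. Then some $\theta\in\mathbb R^w$ satisfies*
$$
\int p(x)\,g(h(x))\,d\mu(x)=\Phi_p(\theta)
$$
*for all these $p$ simultaneously.*

*Proof of Theorem 1.* Part (a) and both lemmas are proved in Appendix A. Here we deduce (b).

Suppose that every $f_T$ is approximated within $\epsilon$ by a generalized network with $N$ terms. The argument of each activation is a quadratic polynomial in $x$. Perturb these quadratics slightly so that each Hessian has distinct eigenvalues. By continuity, the resulting functions $Q_T$ can be made to satisfy $\|Q_T-f_T\|_\infty\le2\epsilon$.

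Consider the matrix $Z_{TT'}=\ell_T(Q_{T'})$. Lemma 1 gives $Z_{TT}\ge7/8$ and $|Z_{TT'}|\le3/8$ for $T'\ne T$. Raise every entry to the power $J$. The diagonal entries become at least $(7/8)^J$, while the absolute values of the other entries in a row sum to at most $2^J(3/8)^J=(3/4)^J$. The new matrix is strictly diagonally dominant, so it has rank $|\mathcal T|$.

By Lemma 2, there are vectors $\theta_{T',i}\in\mathbb R^w$, independent of $T$, such that
$$
Z_{TT'}^{\,J}=\Big(\sum_{i=1}^N\Phi_{p_T}(\theta_{T',i})\Big)^J .
$$
Each row thus lists the values, at a common set of points, of a polynomial of degree at most $J(3d+1)$ in $Nw$ variables. The rank is at most the dimension of the space of these polynomials. Therefore
$$
e^{J/64}\le|\mathcal T|\le\big(J(3d+1)+1\big)^{Nw}\le d^{CNd^2}.
$$
This gives $N\ge J/(Cd^2\log d)$. The target $f_T$ that needs the most terms satisfies (b). ∎

The idea of parametrizing the moments of a neuron polynomially comes from Maiorov's work on linear ridge functions [8]. The rotation identities behind Lemma 2 also occur in the study of Fisher–Bingham integrals [12]. Taking entrywise powers of a perturbed identity matrix is a method of Alon [13]. Together they avoid any covering of the network parameters, which is why (b) needs no bound on the weights.

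## 4 Qubit complexity for DQNN

Theorem 1(a) uses many circuits on a small register. A larger register offers more Pauli strings per circuit, and the next theorem gives the rate of exchange.

**Theorem 2.** *Assume (3).*

*(a) Suppose that $q\ge n+5$ and $R4^q\ge(\log d)^C\,d^{M+1}/\epsilon^2$. Then every $M$-copy target is approximated within $\epsilon$ on $\mathbb S$ by a DQNN with $R$ circuits on $q$ qubits and weights at most $d^C$.*

*(b) Suppose that every $M$-copy target is approximated within $\epsilon$ on $\mathbb S$ by a DQNN with $R$ circuits on $q$ qubits and weights at most $W$. Then*
$$
R4^q\ge\frac{d^{M+1}}{C\epsilon^2\log(Wd)} .
$$

A circuit on a register of dimension $O(K)$ cannot give its roughly $K^2$ neurons independent directions. We will see that it can give them all pairwise sums of two lists of $K$ directions. The following lemma, proved in Appendix B, shows that such directions suffice. From now on, $z\in\mathbb R^{d+1}$ denotes the first $d+1$ coordinates of $\bar x$.

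**Lemma 3.** *There is $c_*>0$, depending only on $M$, such that $\tau(s)=\sigma(s-c_*)-\sigma(s-c_*-1)$ has the following property. Let $R,K\le d^{2M+1}$ be positive integers with $RK^2\ge(\log d)^Cd^{M+1}/\epsilon^2$. Every $M$-copy target is within $\epsilon$ on $\mathbb S$ of a function*
$$
\sum_{t=1}^R\sum_{j,k=1}^K\alpha_{tjk}\,\tau\big((u_{tj}+v_{tk})\cdot z\big), \tag{4}
$$
*where $u_{tj},v_{tk}\in\mathbb R^{d+1}$ and $|\alpha_{tjk}|,|u_{tj}|,|v_{tk}|\le d^C$.*

*Proof of Theorem 2.* (a) Put $K=2^{q-5}\ge D$. By leaving surplus circuits and qubits unused, we may assume $R,K\le d^{2M+1}$. It suffices to realize the inner sum of (4), for one fixed $t$, with one circuit.

Label $j,k$ by bit strings of length $q-5$. Let $|\mathbf 0\rangle$ and $|\mathbf +\rangle$ be the all-zero state and the uniform superposition on $q-5$ qubits. Define
$$
|\phi_0\rangle=|0\rangle\sum_j(u_j\cdot z)|j\rangle+z_{d+1}|1\rangle|\mathbf +\rangle,
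$$
$$
|\phi_1\rangle=z_{d+1}|0\rangle|\mathbf 0\rangle+|1\rangle\sum_k(v_k\cdot z)Z^k|\mathbf +\rangle .
$$
We have $X^jZ^k|\mathbf 0\rangle=|j\rangle$ and $\langle\mathbf +|X^jZ^kZ^{k'}|\mathbf +\rangle=\delta_{kk'}$. Hence
$$
\langle\phi_0|I\otimes X^jZ^k|\phi_1\rangle=z_{d+1}\,(u_j+v_k)\cdot z. \tag{5}
$$

The vector $|0\rangle|\phi_0\rangle+|1\rangle|\phi_1\rangle$ equals $\Psi|\bar x\rangle$ for a linear map $\Psi$ with $\|\Psi\|\le d^C$. Choose $\delta=d^{-C}$ so that $\delta\|\Psi\|\le1$, and embed $\mathbb C^D$ in $\mathbb C^K$. Then
$$
|\psi\rangle\mapsto\delta\,|0\rangle\Psi|\psi\rangle+|1\rangle|00\rangle(I-\delta^2\Psi^\dagger\Psi)^{1/2}|\psi\rangle
$$
is an isometry into $q-2$ qubits, so a unitary with ancillas implements it.

The operators
$$
P_{jk}=I\otimes|0\rangle\langle1|\otimes I\otimes X^jZ^k+\text{h.c.}
$$
are distinct Pauli strings up to sign. The second branch of the isometry contributes nothing to their expectation values. Since $z_{d+1}=1/\sqrt5$, equation (5) gives
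$$
\langle P_{jk}\rangle=a^{-1}(u_j+v_k)\cdot z,\qquad a=\frac{\sqrt5}{2\delta^2}.
$$
Prepare the last two qubits in $|01\rangle$. On this state, $II$ and $ZI$ have value $1$, while $IZ$ and $ZZ$ have value $-1$. Whatever the sign of $P_{jk}$, two different Pauli strings therefore have expectation value $\langle P_{jk}\rangle$. Give them slope $a$, thresholds $c_*/a$ and $(c_*+1)/a$, and coefficients $\alpha_{tjk}$ and $-\alpha_{tjk}$. These parameters are admissible in (1), and they realize (4).

(b) We use a counting argument of the kind standard for bounded weights [14]. Put $L=R4^q$. We may assume $L\le d^{2M}$, since otherwise the claim follows from (3).

A network is described by $5L$ real numbers in $[-W,W]$. They are the real and imaginary parts of the entries of the unitaries, and a triple $(\alpha,a,c)$ for each circuit and Pauli string, with unused triples set to zero. If two networks differ by at most $\delta$ in every parameter, their outputs differ by at most $CL^2W^2\delta$.

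Lemma 1 gives $\|f_T-f_{T'}\|_\infty\ge12\epsilon$ for $T\ne T'$. A cube of side $\epsilon/(CL^2W^2)$ can therefore contain approximants of at most one $f_T$. Counting cubes gives $e^{J/64}\le(CL^2W^3/\epsilon)^{5L}$, which proves (b). ∎

**Corollary.** *Assume (3), and bound the weights by a sufficiently large fixed power of $d$. The least $q$ for which one-circuit DQNNs approximate all $M$-copy targets within $\epsilon$ on $\mathbb S$ is*
$$
q=\frac{M+1}{2}\log_2d+\log_2\frac1\epsilon\pm O(\log\log d).
$$
*With unbounded weights and arbitrary continuous activations, one still needs*
$$
q\ge\frac{M-1}{2}\log_2d+\log_2\frac1\epsilon-O(\log\log d).
$$

*Proof.* The first statement is Theorem 2 with $R=1$. The second is Theorem 1(b) with $N\le4^q$. ∎

Table 1 compares the models. At constant error and with polynomial weights, the optimal one-circuit DQNN uses asymptotically a fraction $(M+1)/(2M)$ of the qubits of CCQ. At error $d^{-(M-1)/2}$, it needs $M\log_2d-O(\log\log d)$ qubits, and the saving disappears to leading order.

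| Model | Circuits | Qubits | Observables |
|---|---|---|---|
| CCQ with $M$ copies | $1$ | $Mn+1$ | $1$ |
| DQNN, many circuits | $\tilde O(d^{M-1}/\epsilon^2)$ | $n+1$ | $\tilde\Theta(d^{M-1}/\epsilon^2)$ |
| DQNN, one circuit, polynomial weights | $1$ | $\frac{M+1}2n+\log_2\frac1\epsilon\pm O(\log n)$ | $\tilde O(d^{M+1}/\epsilon^2)$ |

*Table 1. Resources for approximating the worst $M$-copy target uniformly on $\mathbb S$, in the range (3).*

## 5 Applications

Theorem 1(a) applies to quantum data as well as classical data. The acceptance probability of any test on $M$ copies of an $n$-qubit state can be approximated by one hidden layer with $\tilde O(2^{(M-1)n}/\epsilon^2)$ sigmoids, simultaneously on all mixed states. Since the encoded vectors are particular pure states, Theorem 1(b) shows that this width is optimal in the worst case up to logarithmic factors, even for pure inputs.

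The targets of Lemma 1 are obtained by counting and need not have short circuits. An elementary example shows that polylogarithmically many observables can also fail for a simple target. Take $M=2$ and
$$
A=\sum_{j=1}^d|j,j\rangle\langle j,d+1|+\text{h.c.},\qquad f_A(x)=\frac{16}{25}\sum_{j=1}^dx_j^3 .
$$
This operator exchanges pairs of basis states and annihilates the others. It has norm one and can be measured with $\mathrm{poly}(n)$ gates.

Given $N\le d/10$ observables, the linear parts of the quadratics $\langle\bar x|B_i|\bar x\rangle$ all vanish on a subspace of dimension at least $0.9d$. Some coordinate vector $e_j$ has a projection of squared length at least $0.9$ on this subspace. Let $x$ be the normalized projection. Then $x$ and $-x$ give the same $N$ expectation values, whereas
$$
f_A(x)=-f_A(-x)\ge\tfrac{16}{25}\big(0.9^{3/2}-0.1^{3/2}\big)>\tfrac12 .
$$
No classical processor applied to these expectation values achieves uniform error $1/2$.

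## 6 Conclusion

For a fixed number of copies and errors in the range (3), we have determined the worst-case number of observables of a DQNN up to logarithmic factors. Sigmoids already attain the optimum among all continuous activations. For unit-norm classical data and polynomial weights, we have also determined the trade-off between circuits and qubits.

These results concern uniform error, so they do not conflict with $L^2$ universality or with good performance on particular data sets. We have not optimized gates or measurement shots. It remains open whether unbounded weights can lower the one-circuit qubit count. By the corollary, they can save at most $\log_2d+O(\log\log d)$ qubits.

## Appendix A: The proof of Theorem 1

We use three known inequalities. The $\eta_i$ are independent uniform signs, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Hypercontractivity** [15, Theorem 5.10]. A polynomial $Y$ of degree at most $M$ in independent Gaussians satisfies $(\mathbb E|Y|^r)^{1/r}\le r^{M/2}(\mathbb E|Y|^2)^{1/2}$ for $r\ge2$.

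**Symmetrization and contraction** [16, Lemma 6.3 and Theorem 4.12]. Independent random functions $y_i$ satisfy
$$
\mathbb E\sup\Big|\sum_i(y_i-\mathbb Ey_i)\Big|\le2\,\mathbb E\sup\Big|\sum_i\eta_iy_i\Big| .
$$
If the maps $\psi_i$ are $1$-Lipschitz and vanish at $0$, then, over any bounded set of vectors $t$,
$$
\mathbb E\sup_t\Big|\sum_i\eta_i\psi_i(t_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum_i\eta_it_i\Big| .
$$

**Matrix sums** [17, Theorem I]. Let $S_i$ be independent centered $d_1\times d_2$ random matrices, and put $v=\|\sum\mathbb ES_iS_i^\dagger\|+\|\sum\mathbb ES_i^\dagger S_i\|$. Then
$$
\mathbb E\Big\|\sum_i S_i\Big\|^2\le C\log^2(d_1+d_2)\big(v+\mathbb E\max_i\|S_i\|^2\big).
$$
In our uses, the dimensions and the number of summands are at most $d^C$, and the entries are Gaussian polynomials of degree at most $M$. Hypercontractivity with $r$ of order $\log d$ then bounds the maximum, and gives
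$$
\mathbb E\Big\|\sum_iS_i\Big\|^2\lesssim v+\max_i\mathbb E\|S_i\|_{\rm HS}^2. \tag{6}
$$

### A.1 The upper bound

We split $A$ using its multilinear singular value decomposition [18] and sample neurons in the manner of Maurey and Barron [19]. The gain of a factor $d$ comes from treating, in each piece, the tensor factor with the smallest singular values differently from the others.

**Splitting the target.** Let $\mathcal H$ be the real Hilbert space of Hermitian $D\times D$ matrices, so that $A\in\mathcal H^{\otimes M}$. For each $j$, take a singular value decomposition between factor $j$ and the remaining factors:
$$
A=\sum_k\lambda_{jk}X_{jk}\otimes Y_{jk}.
$$
Here $(X_{jk})_k$ is an orthonormal basis of $\mathcal H$, the $Y_{jk}$ are orthonormal, and $0\le\lambda_{jk}\le D^{M/2}$. Tracing $A^2\preceq I$ over the remaining factors gives
$$
\sum_k\lambda_{jk}^2X_{jk}^2\preceq D^{M-1}I. \tag{7}
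$$

Assign $k$ to level $0$ if $\lambda_{jk}\le1$, and to level $s\ge1$ if $2^{s-1}<\lambda_{jk}\le2^s$. Then
$$
\sum_{k\text{ in level }s}X_{jk}^2\preceq4^{1-s}D^{M-1}I. \tag{8}
$$
For $s\ge1$ this follows from (7). For $s=0$ it follows from $\sum_kX_{jk}^2=DI$ and $M\ge2$.

Let $\Pi_{js}$ be the orthogonal projection of $\mathcal H$ onto the span of the $X_{jk}$ in level $s$. The target is a sum of $O(n^M)$ pieces
$$
f_{\mathbf s}(\rho)=\mathrm{Tr}\big(A\;\Pi_{1s_1}(\rho)\otimes\dots\otimes\Pi_{Ms_M}(\rho)\big).
$$
Fix one piece. Relabel the factors so that $s_M$ is the smallest level, and put $\lambda=2^{s_M}\le2D^{M/2}$.

**A random observable.** For $j<M$, let $G_j$ be independent standard Gaussian vectors in the ranges of $\Pi_{js_j}$. Define
$$
G_M=\frac1\lambda\sum_{k\text{ in level }s_M}\lambda_{Mk}\zeta_kX_{Mk},\qquad 
\zeta_k=\mathrm{Tr}\big(Y_{Mk}\;G_1\otimes\dots\otimes G_{M-1}\big).
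$$
The covariance of $G_1\otimes\dots\otimes G_{M-1}$ is an orthogonal projection. Thus $\zeta$ is centered and has covariance at most the identity. For every $j\le M$ and every state $\rho$, it follows that
$$
\mathbb E(\mathrm{Tr}\,G_j\rho)^2\le1,\qquad \mathbb EG_j^2\preceq4\lambda^{-2}D^{M-1}I. \tag{9}
$$
The first bound uses $\|\rho\|_{\rm HS}\le1$ and, for $j=M$, the inequality $\lambda_{Mk}\le\lambda$. For $j<M$, the second bound follows from (8) and $s_j\ge s_M$. For $j=M$ it follows from (7), because increasing the covariance of $\zeta$ to the identity adds a sum of squares of Hermitian matrices to $\mathbb EG_M^2$.

Take independent uniform signs $\chi_j$, and put $B=\sum_j\chi_jG_j$ and $\chi=\prod_j\chi_j$. For $j<M$ we have $\mathbb E[\mathrm{Tr}(G_j\rho)G_j]=\Pi_{js_j}(\rho)$. Together with polarization, this yields
$$
f_{\mathbf s}(\rho)=\lambda\,\mathbb E\prod_{j=1}^M\mathrm{Tr}\,G_j\rho=\frac\lambda{M!}\,\mathbb E\big[\chi\,(\mathrm{Tr}\,B\rho)^M\big]. \tag{10}
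$$

**Passing to sigmoids.** Let $\xi$ be an independent random variable with distribution function $\sigma$. The map $p(t)\mapsto\mathbb Ep(t-\xi)$ is triangular with unit diagonal on polynomials. Hence some $p$ of degree $M$ satisfies $\mathbb Ep(t-\xi)=t^M$. Let $p_b$ equal $p$ on $[-b,b]$ and extend it continuously by constants outside. Then
$$
\mathbb Ep_b(t-\xi)=p(-b)+\int_{-b}^bp'(c)\,\sigma(t-c)\,dc. \tag{11}
$$

By (9), hypercontractivity and the exponential tails of $\xi$, the variable $Y=\mathrm{Tr}\,B\rho-\xi$ has $L^r$ norm at most $Cr^{M/2}$. Taking $r=8M\log d$, we find $b\lesssim1$ such that $\Pr(|Y|>b)\le d^{-8M}$ for every $\rho$. Cauchy–Schwarz then gives $\mathbb E|p(Y)-p_b(Y)|\le Cd^{-4M}$.

Let $c$ be independent and uniform on $[-b,b]$, and put $\omega=2b\,p'(c)\chi/M!$. Then $|\omega|\lesssim1$. Equations (10) and (11), with $\mathbb E\chi=0$, give uniformly in $\rho$
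$$
f_{\mathbf s}(\rho)=\lambda\,\mathbb E\Big[\omega\big(\sigma(\mathrm{Tr}\,B\rho-c)-\sigma(-c)\big)\Big]+O(d^{-3M}). \tag{12}
$$

**Sampling.** Replace the expectation in (12) by the average of $N_0\ge D$ independent samples. By symmetrization and contraction, the expected sampling error, maximized over all states, is
$$
\lesssim\frac\lambda{N_0}\,\mathbb E\Big\|\sum_{i=1}^{N_0}\eta_iB^{(i)}\Big\| .
$$
Condition on all the signs, and apply (6) separately to the $M$ sums $\sum_i\pm G_j^{(i)}$. By (9), each has expected squared norm $\lesssim\lambda^{-2}(N_0D^{M-1}+D^M)$. The factor $\lambda$ cancels, and the expected sampling error is $\lesssim\sqrt{d^{M-1}/N_0}$.

There are only $O(n^M)$ pieces. Some $N_0\lesssim d^{M-1}/\epsilon^2$ therefore makes the total expected error, including the remainders in (12), less than $\epsilon$. Fix a realization with this accuracy, and collect the constant terms in one neuron with $B=0$. By Section 2, each neuron can be implemented on $n+1$ qubits. This proves Theorem 1(a). ∎

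### A.2 The proof of Lemma 1

**The targets.** Put $m=\lfloor d/(2M)\rfloor$, and choose disjoint blocks $x^{(1)},\dots,x^{(2M)}\in\mathbb R^m$ of coordinates of $x$. Let $1\le r\le m^{M-1}$ be an integer to be fixed below. Choose $k=\lfloor m^{M-1}/r\rfloor$ disjoint groups of size $r$ in $\{1,\dots,m\}^{M-1}$. Let $\Omega$ be the set of ordered pairs $(i,j)$ lying in a common group.

Consider $m^M\times m^M$ matrices $T$ divided into $m\times m$ blocks $T_{ij}$. We require $T_{ij}$ to have entries $\pm1$ for $(i,j)\in\Omega$ and to vanish otherwise. The number of signs is
$$
J=|\Omega|m^2=kr^2m^2,\qquad \tfrac12rm^{M+1}\le J\le m^{2M}.
$$
Apart from zero rows and columns, $T$ is a direct sum of $k$ sign matrices of order $rm$. A random sign matrix of this order has norm at most $C_0\sqrt{rm}$ with probability at least $1/2$, for an absolute constant $C_0$ [20, Theorem 4.4.5]. Thus a fraction at least $2^{-k}$ of our matrices satisfy $\|T\|\le C_0\sqrt{rm}$.

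Among these, choose a maximal family $\mathcal T$ whose distinct members satisfy $|\langle T,T'\rangle_{\rm HS}|\le J/4$. By Hoeffding's inequality, each member excludes a fraction at most $2e^{-J/32}$ of all the matrices. Since $k\le J/m^2$, for large $d$ we obtain
$$
2^J\ge|\mathcal T|\ge2^{-k-1}e^{J/32}\ge e^{J/64}.
$$

Regard $T$ as an operator on $(\mathbb C^D)^{\otimes M}$. It maps the tensor product of the last $M$ coordinate blocks to that of the first $M$, and vanishes on the orthogonal complement. The Hermitian operator $(T+T^\dagger)/(2C_0\sqrt{rm})$ has norm at most one, and its target is
$$
f_T(x)=\frac{(4/5)^M}{C_0\sqrt{rm}}\,\big\langle x^{(1)}\otimes\dots\otimes x^{(M)},\;T\,x^{(M+1)}\otimes\dots\otimes x^{(2M)}\big\rangle .
$$
All its monomials are square-free of degree $2M$. Hence $f_T$ is a spherical harmonic of degree $2M$.

**The tests.** For $(i,j)\in\Omega$, take a singular value decomposition $T_{ij}=\sum_ls_{ijl}\,u_{ijl}v_{ijl}^T$. Then $\sum_ls_{ijl}\le\sqrt m\,\|T_{ij}\|_{\rm HS}=m^{3/2}$. Define points of $\mathbb S$ by their blocks, setting any unused coordinates to zero:
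$$
x_{ijl}=\frac1{\sqrt{2M}}\big(e_{i_1},\dots,e_{i_{M-1}},u_{ijl},\;e_{j_1},\dots,e_{j_{M-1}},v_{ijl}\big).
$$
With $\gamma=(4/5)^M(2M)^{-M}/C_0$, we have
$$
\sum_{i,j,l}s_{ijl}f_{T'}(x_{ijl})=\frac{\gamma\,\langle T,T'\rangle_{\rm HS}}{\sqrt{rm}},\qquad \sum_{i,j,l}s_{ijl}\le\frac J{\sqrt m}. \tag{13}
$$

We turn point evaluations into polynomial tests with the averaging operator
$$
(\mathcal K\varphi)(y)=\frac{\int(1+x\cdot y)^d\varphi(x)\,d\mu(x)}{\int(1+x\cdot y)^d\,d\mu(x)} .
$$
Its kernel is nonnegative, so it does not increase $\|\cdot\|_\infty$. By the Funk–Hecke and Rodrigues formulas, it multiplies harmonics of degree $2M$ by
$$
\nu=\prod_{l=0}^{2M-1}\frac{d-l}{2d-1+l}\ge5^{-2M}\qquad(d\ge4M).
$$
Set
$$
\ell_T(\varphi)=\frac{\sqrt{rm}}{\gamma\nu J}\sum_{i,j,l}s_{ijl}\,(\mathcal K\varphi)(x_{ijl}).
$$
This functional is integration against a polynomial of degree at most $d$. By (13),
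$$
\ell_T(f_{T'})=\frac{\langle T,T'\rangle_{\rm HS}}J,\qquad |\ell_T(\varphi)|\le C_1\sqrt r\,\|\varphi\|_\infty,\qquad C_1=\frac{5^{2M}}\gamma .
$$

Finally, take $\epsilon_0=1/(16C_1)$ and $r=\min\{m^{M-1},\lfloor(16C_1\epsilon)^{-2}\rfloor\}$. Then $C_1\sqrt r\le1/(16\epsilon)$. Moreover, (3) gives $r\ge1/(C\epsilon^2)$, which is the required lower bound on $J$. ∎

### A.3 The proof of Lemma 2

Choose an orthogonal matrix $O$ such that, in the coordinates $x=Oy$,
$$
h=\sum_i(\beta_iy_i^2+2b_iy_i)+b_0 .
$$
The $\beta_i$ are distinct. Put $g_0=g$, and let $g_{l+1}$ be an antiderivative of $g_l$. For a polynomial $p$ in $y$, write $m_l(p)=\int p\,g_l(h)\,d\mu$.

Let $\theta$ consist of the following $O(d^2)$ numbers:

- the entries of $O$ and the coefficients $b_1,\dots,b_d$;
- the numbers $u_{ij}=1/(\beta_i-\beta_j)$ for $i\ne j$;
- the moments $m_l(1)$, $m_l(y_i)$ and $m_l(y_i^2)$ for $0\le l\le d$ and $1\le i\le d$.

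The operator $L_{ij}=y_i\partial_j-y_j\partial_i$ generates a rotation, so $\int L_{ij}\big(p\,g_{l+1}(h)\big)\,d\mu=0$. Also,
$$
L_{ij}h=2\big[(\beta_j-\beta_i)y_iy_j+b_jy_i-b_iy_j\big].
$$
For $i\ne j$, these identities give
$$
m_l(y_iy_jp)=u_{ij}\Big[\tfrac12m_{l+1}(L_{ij}p)+b_j\,m_l(y_ip)-b_i\,m_l(y_jp)\Big]. \tag{14}
$$

Consider a monomial of degree $e$, and let $l+e\le d$. We claim that its moment $m_l$ is a polynomial in $\theta$ of degree at most $2e+1$, with coefficients independent of $g$ and $h$.

We use induction on $e$. The claim holds by definition for $1$, $y_i$ and $y_i^2$. If the monomial contains two different variables, (14) expresses its moment through moments of lower degree, multiplied by at most two entries of $\theta$. The remaining monomials are $y_i^e$ with $e\ge3$. On the sphere,
$$
y_i^e=y_i^{e-2}-\sum_{j\ne i}y_i^{e-2}y_j^2,
$$
and every term on the right has already been treated. This proves the claim.

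For a fixed $p$ of degree at most $d$, the coefficients of $y\mapsto p(Oy)$ are polynomials of degree at most $d$ in the entries of $O$. Applying the claim with $l=0$ defines $\Phi_p$, of degree at most $3d+1$. ∎

## Appendix B: The proof of Theorem 2

It remains to prove Lemma 3. Replace $A$ by the real part of its compression to the first $d+1$ coordinates of each factor. Then $A$ is real symmetric, $\|A\|\le1$, and $f_A=z^{\otimes M}\cdot Az^{\otimes M}$. All suprema below are over unit vectors $z\in\mathbb R^{d+1}$.

**An unbiased approximation.** Let $\phi$ be the standard Gaussian density on $\mathbb R^{d+1}$, and let $H(u)=(-1)^M\nabla^{\otimes M}\phi(u)/\phi(u)$ be the Hermite tensor of order $M$. For a standard Gaussian vector $u$, the tensor $H(u)$ is centered and has covariance at most $M!\,I$. If $F$ is smooth and bounded with bounded derivatives, integration by parts gives
$$
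\mathbb E\big[F(u\cdot z)H(u)\big]=\mathbb E\big[F^{(M)}(u\cdot z)\big]\,z^{\otimes M}. \tag{15}
$$

Let $\kappa=\mathbb E\,\tau^{(2M)}(\sqrt2\,\gamma)$, where $\gamma$ is standard normal. As a function of $c_*$, this is the convolution of a nonzero Schwartz function with a Gaussian. It is therefore real analytic and not identically zero. Fix $c_*>0$ with $\kappa\ne0$.

Take all $u_{tj},v_{tk}$ to be independent standard Gaussian vectors, and put
$$
w_{tjk}=H(u_{tj})\cdot AH(v_{tk}),\qquad \alpha_{tjk}=\frac{w_{tjk}}{\kappa RK^2}.
$$
Let $Q$ be the function (4). Two applications of (15) give $\mathbb EQ(z)=f_A(z)$.

**Two matrix estimates.** Suppose that a matrix has $K$ independent centered columns with covariance $\Sigma$, and that its entries are Gaussian polynomials of degree at most $M$. For dimensions at most $d^C$, inequality (6) shows that its expected squared norm is $\lesssim K\|\Sigma\|+\mathrm{Tr}\,\Sigma$.

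Apply this first to the matrix $H_t$ with columns $H(v_{tk})$. Next, condition on the $v$'s and apply it to the transpose of the $K\times K$ matrix $w_t=(w_{tjk})_{jk}$. The rows of $w_t$ are then independent and centered, with covariance at most $M!\|H_t\|^2I$. We obtain
$$
\mathbb E\|H_t\|^2\lesssim d^M+K,\qquad \mathbb E\|w_t\|^2\lesssim K(d^M+K). \tag{16}
$$

**A uniform estimate for random signs.** Let $y$ map the unit sphere into $\mathbb C^L$. Suppose that $|y(z)|\le\Gamma$ and that $y$ is $\Gamma\Lambda$-Lipschitz, where $\Lambda\ge1$. Then
$$
\mathbb E\sup_z\Big|\sum_i\eta_iy_i(z)\Big|\le C\,\Gamma\sqrt{d\log(3L\Lambda)}. \tag{17}
$$
Indeed, there is a net of mesh $1/(L\Lambda)$ with at most $(3L\Lambda)^{d+1}$ points. Moving to the nearest net point changes the sum by at most $\Gamma$. Hoeffding's inequality and a union bound control the maximum on the net.

**The error at one frequency.** Write $\tau(s)=\int\hat\tau(\omega)e^{i\omega s}\,d\omega$, where $\hat\tau$ is a Schwartz function. Then $Q=\kappa^{-1}\int\hat\tau(\omega)F_\omega\,d\omega$, with
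$$
F_\omega(z)=\frac1{RK^2}\sum_{t,j,k}w_{tjk}\,e^{i\omega u_{tj}\cdot z}\,e^{i\omega v_{tk}\cdot z}.
$$
We estimate $F_\omega-\mathbb E_uF_\omega$ and $\mathbb E_uF_\omega-\mathbb EF_\omega$ separately.

Given the $v$'s, $F_\omega$ is the sum of the $RK$ independent functions
$$
y_{tj}(z)=\frac{e^{i\omega u_{tj}\cdot z}}{RK^2}\sum_kw_{tjk}\,e^{i\omega v_{tk}\cdot z}.
$$
They satisfy $|y(z)|^2\le\Gamma_1^2:=R^{-2}K^{-3}\sum_t\|w_t\|^2$.

By (15), $\mathbb E_uF_\omega$ is the sum of the $RK$ independent functions
$$
y'_{tk}(z)=\frac{(i\omega)^Me^{-\omega^2/2}}{RK}\,\big(Az^{\otimes M}\cdot H(v_{tk})\big)\,e^{i\omega v_{tk}\cdot z}.
$$
They satisfy $|y'(z)|^2\le\Gamma_2^2:=C(RK)^{-2}\sum_t\|H_t\|^2$.

The maps $y$ and $y'$ are Lipschitz with constants $\Gamma_1\Lambda$ and $\Gamma_2\Lambda$, where
$$
\Lambda=M+|\omega|\big(\max|u_{tj}|+\max|v_{tk}|\big),\qquad \mathbb E\Lambda\le(1+|\omega|)\,d^C .
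$$
By (16), both $\mathbb E\Gamma_1^2$ and $\mathbb E\Gamma_2^2$ are $\lesssim(d^M+K)/(RK^2)$. Symmetrize each sum and apply (17). Cauchy–Schwarz and Jensen's inequality then give
$$
\mathbb E\sup_z|F_\omega-\mathbb EF_\omega|\lesssim(1+|\omega|)\,\Delta,\qquad \Delta^2=\frac{d^{M+1}}{RK^2}+\frac d{RK}.
$$
Integrating against $|\hat\tau|$, we conclude that $\mathbb E\sup_z|Q-f_A|\lesssim\Delta$.

**Choice of parameters.** Suppose that $RK^2\ge\beta^2d^{M+1}/\epsilon^2$ with $\beta\ge1$. By (3),
$$
RK\ge\sqrt{RK^2}\ge\frac{\beta\,d^{(M+1)/2}}{\epsilon}\ge\frac{\beta d}{\epsilon^2},
$$
so $\Delta^2\le2\epsilon^2/\beta$. Taking $\beta$ to be a sufficiently large power of $\log d$ makes the expected uniform error at most $\epsilon/4$.

By Markov's inequality, the error is at most $\epsilon$ with probability at least $3/4$. The polynomially many quantities $|\alpha_{tjk}|,|u_{tj}|,|v_{tk}|$ have polynomially bounded second moments, so they are all at most $d^C$ with probability at least $3/4$. Some realization has both properties. This proves Lemma 3 and completes the proof of Theorem 2. ∎
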